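# The Price of Not Knowing the Loss: A Single Predictor for All Submodular Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lovász hinge makes it possible to train $p$ binary predictions directly for the submodular loss on which they will be evaluated. We determine, up to logarithmic factors, how much is gained by knowing that loss during training. We give a learner that never sees the loss and only calls a weighted binary classifier, such as an SVM, a polynomial number of times. It returns one predictor whose risk is within a factor $O(p^{1/3}\log p)$ of the best Lovász hinge risk in the class, up to an arbitrarily small additive term. The guarantee holds for all increasing submodular losses of the set of mistakes simultaneously, and no loss-specific decoding is used. For linear predictors the learner runs in polynomial time. Conversely, every learner that sees $n$ examples but not the loss must lose a factor $\Omega((p/\log n)^{1/3})$, even with unlimited computation and a class of two predictors. Risk minimization with any fixed loss can lose $\Omega(\sqrt p)$. If submodularity is weakened to fractional subadditivity, the optimal exponent becomes $1/2$, and the same learner attains it.

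## 1 Introduction

When several predictions feed one decision, the cost of a set of mistakes is rarely the sum of their individual costs. Submodular losses describe the case in which a further mistake matters less once others have been made. Yu and Blaschko [1] introduced a tractable convex surrogate for such losses, the Lovász hinge, and it has since become a standard tool [2]. Their motivation is that a system should be trained with the loss on which it will be tested, and their experiments compare training losses against test losses to support this.

This raises a quantitative question: what is the correct loss worth at training time? The loss is often unknown when a model is trained, and one model may serve many users with different losses. A comparison with the Hamming loss does not settle the question, because a learner that does not know the loss is not obliged to minimize a substitute for it. The right comparison is with the best *loss-oblivious* learner of any kind.

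Earlier work has mostly compared losses through their Bayes predictors [3], [4]. In that setting the Lovász hinge is inconsistent for non-modular losses of the set of mistakes [5], and consistent convex surrogates for the Jaccard loss need exponential dimension [6]. We will see that this setting hides the effect studied here. Omnipredictors [7] are trained once for many losses, but their output is decoded with knowledge of the loss, and the general multiclass guarantees are exponential in the number of classes [8]. Solutions that must serve an unknown objective also appear in universal approximation algorithms [9].

A separate literature approximates a submodular function from its values. The factor is $\tilde\Theta(\sqrt p)$ with value queries [10]. For random examples, Balcan and Harvey [11] prove an upper bound of $O(\sqrt p)$ and a lower bound of $\tilde\Omega(p^{1/3})$. The exponent $1/3$ also occurs in agnostic learning of disjunctions [12]. In our problem no value of the loss is ever observed.

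In this work, we show that the price of not knowing a submodular loss is $p^{1/3}$, up to logarithmic factors. The upper bound comes from an efficient reduction to binary classification. The learner improves its predictor until polynomially many tests hold, each of which is a weighted binary classification problem. We prove that these tests certify the predictor against every submodular loss and every competitor at once.

Several ingredients are adapted from earlier work. The two updates of the learner are those of multiaccuracy boosting [13], [14] and of decision-list patching [15], [16]. The tests are in the spirit of hard-core distributions [17]. The random process in Lemma 1 resembles the one used in [18] to compare extensions of a submodular function. The losses in our lower bound are a variant of the matroids of [11].

Section 2 states the problem, and Section 3 examines existing training strategies. Section 4 presents the learner and its guarantee (Theorem 1). Section 5 proves the lower bound (Theorem 2), and Section 6 treats fractionally subadditive losses.

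## 2 Submodular Loss Functions

Let $V=\{1,\dots,p\}$ and $\mathcal Y=\{-1,+1\}^p$. Examples $(x,y)$ are drawn i.i.d. from an unknown distribution on $\mathcal X\times\mathcal Y$. Superscripts denote coordinates, and we identify a subset of $V$ with its indicator vector. A maximum over the empty set is $0$.

### 2.1 Set functions and the Lovász hinge

**Definition 1.** $\mathcal L$ is the set of functions $l:\mathcal P(V)\to\mathbb R$ that satisfy $l(\emptyset)=0$, are increasing, and are submodular:
$$l(S)+l(S')\ge l(S\cup S')+l(S\cap S').$$
The risk of a predictor $f:\mathcal X\to\mathcal Y$ is $\mathcal R_l(f)=\mathbb E\,l(\{j: f^j(x)\ne y^j\})$.

Every $l\in\mathcal L$ is subadditive. We write $l(S\mid X)=l(S\cup X)-l(X)$. This quantity is non-negative and non-increasing in $X$.

The Lovász extension of $l$ at $s\in\mathbb R_+^p$ is
$$\hat l(s)=\int_0^\infty l(\{j:s^j>\theta\})\,d\theta. \tag{1}$$
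For $l\in\mathcal L$ it is increasing, positively homogeneous and convex, and it agrees with $l$ on sets [19].

**Definition 2** (Lovász hinge [1]). For a score function $g:\mathcal X\to\mathbb R^p$, let $s^j=(1-y^jg^j(x))_+$. The Lovász hinge risk of $g$ is $\mathcal H_l(g)=\mathbb E\,\hat l(s)$.

We have $\mathcal R_l(\operatorname{sign} g)\le\mathcal H_l(g)$. If $g$ takes values in $\mathcal Y$, then $\mathcal H_l(g)=2\mathcal R_l(g)$. For any set $S$ and bounded random weight $\omega\ge0$, Jensen's inequality gives
$$\mathbb E[\omega s^j]\ge1\ \text{ for all } j\in S\quad\Longrightarrow\quad l(S)\le\mathbb E[\omega\,\hat l(s)]. \tag{2}$$

### 2.2 Learning without the loss

Let $\mathcal G$ be a class of score functions with values in $[-B,B]^p$.

**Definition 3.** A learner is *loss-oblivious* if it receives examples but no information about $l$. It is *$\alpha$-competitive*, with accuracy $\varepsilon$ and confidence $1-\gamma$, if for every distribution its output $f$ satisfies, with probability at least $1-\gamma$,
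$$\mathcal R_l(f)\le\alpha\,\mathcal H_l(g)+\varepsilon\,l(V)\qquad\text{for all } l\in\mathcal L \text{ and } g\in\mathcal G. \tag{3}$$

The competitor $g$ may depend on $l$. The predictor $f$ may not, but it need not belong to $\mathcal G$. We access $\mathcal G$ one label at a time.

**Definition 4.** A *binary learner* for $\mathcal G$ receives a label $j$, an accuracy $\eta$, and i.i.d. weighted examples $(x,y^j,\omega)$ with $\omega=\omega(x,y)\in[0,4]$. With any prescribed confidence, it returns $h:\mathcal X\to\{-1,+1\}$ such that
$$\mathbb E[\omega\,\mathbf 1\{h(x)\ne y^j\}]\le\inf_{g\in\mathcal G}\mathbb E[\omega s^j]+\eta. \tag{4}$$

There are two main examples.

1. In the *linear model* of [1], $g^j(x)=\langle w^j,x^j\rangle$, and we take $\|w^j\|\le B$ and $\|x^j\|\le1$. Projected stochastic subgradient descent on the weighted hinge loss, followed by the sign, is a polynomial-time binary learner [20].
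2. If the coordinates of $\mathcal G$ are $\pm1$-valued classes of finite VC dimension, weighted empirical risk minimization is a binary learner. Then (3) compares $f$ with the true risk of the best member of $\mathcal G$.

In the linear model, a learner that knows $l$ obtains the inequality in (3) for that loss with $\alpha=1$, by minimizing the Lovász hinge. The least $\alpha$ attainable without $l$ therefore measures the value of knowing the loss.

## 3 Existing Training Strategies

We begin with an elementary observation. If the distribution is known and the predictor is unrestricted, the loss hardly matters.

**Proposition 1.** *Let $f_*$ be a Bayes predictor for the Hamming loss. Then $\mathcal R_l(f_*)\le2\mathcal R_l(f)$ for every predictor $f$ and every $l\in\mathcal L$.*

*Proof.* Condition on $x$. Let $D$ be the set of labels on which $f$ and $f_*$ disagree, and let $M$ be the set of mistakes of $f$. Each $j\in D$ lies in $M$ with probability at least $1/2$, so convexity of $\hat l$ gives $l(D)\le2\,\mathbb E\,l(M\cap D)$. The mistakes of $f_*$ lie in $M\cup D$, and
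$$\mathbb E\,l(M\cup D)\le\mathbb E\,l(M)+l(D)-\mathbb E\,l(M\cap D)\le2\,\mathbb E\,l(M).\qquad\blacksquare$$

Within a restricted class, the usual strategies do much worse.

**Proposition 2.** *For each of the following statements there are a distribution and a $\mathcal Y$-valued product class $\mathcal G$ for which it holds.*

*(i) The minimizer $f\in\mathcal G$ of the Hamming risk has $\mathcal R_l(f)\ge\frac p2\min_{g\in\mathcal G}\mathcal R_l(g)>0$ for some $l\in\mathcal L$.*

*(ii) If $p$ is a square, every $f\in\mathcal G$ has $\mathcal R_l(f)\ge\frac{\sqrt p}2\min_{g\in\mathcal G}\mathcal R_l(g)>0$ for some $l\in\mathcal L$.*

*Proof.* In both examples all labels equal $+1$. Each label has two classifiers, and each classifier errs at a single input.

(i) Let $\mathcal X=\{0,1,\dots,p\}$, where $0$ is twice as likely as each other input. Label $j$ may err at $0$ or at $j$. The Hamming minimizer always chooses $j$. Under $l(S)=\mathbf 1\{S\ne\emptyset\}$ its risk is $p/(p+2)$, whereas always choosing $0$ gives $2/(p+2)$.

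(ii) Arrange the labels in an $m\times m$ grid, and let $x$ be uniform over the $2m$ rows and columns. A label may err at its row or at its column. By symmetry, assume that $f$ chooses the column for at least half of the labels. Some row then contains at least $m/2$ such labels. Let $l(S)$ indicate whether $S$ meets that row. Then $\mathcal R_l(f)\ge1/4$, while the minimum risk is $1/(2m)$. $\blacksquare$

Part (ii) applies to risk minimization over $\mathcal G$ with any fixed loss. To do better than $\sqrt p$, a learner has to leave the class.

## 4 A Loss-Oblivious Learner

### 4.1 An inequality for submodular functions

Suppose that a weighted family of sets has small total loss. The next lemma bounds the loss of every other set in terms of one vector $Z$, which is in turn controlled by intersections with the family. We write $Z(S)=\sum_{j\in S}Z^j$.

**Lemma 1.** *Let $l\in\mathcal L$. Let $\mu$ assign positive weights to a family of subsets $M\subseteq V$, and put $L=\sum_M\mu(M)l(M)$. There is $Z\in[0,\infty]^p$ such that*
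$$l(S)\le2\sqrt{L\,Z(S)}\qquad\text{whenever } Z(S)<\infty, \tag{5}$$
$$\sum_M\mu(M)\max_{j\in M\cap N}Z^j\le l(N)\qquad\text{for all } N\subseteq V. \tag{6}$$

*Proof.* Let each $M$ arrive according to an independent Poisson process of rate $\mu(M)$. Let $X_t$ be the union of the sets that have arrived by time $t$. Subadditivity gives $\mathbb E\,l(X_t)\le tL$. Define
$$z^j(t)=\mathbb E\,l(\{j\}\mid X_t),\qquad Z^j=\int_0^\infty z^j(t)\,dt.$$
The function $z^j$ is non-increasing, so $z^j(t)\le Z^j/t$. Taking expectations in $l(S)\le l(X_t)+\sum_{j\in S}l(\{j\}\mid X_t)$ gives $l(S)\le tL+Z(S)/t$. The infimum over $t>0$ is (5).

For (6), let $\Phi(t)=\mathbb E\,l(N\mid X_t)$, so that $\Phi(0)=l(N)$ and $\Phi\ge0$. The process $X_t$ is a finite Markov chain that moves from $X$ to $X\cup M$ at rate $\mu(M)$. Hence
$$-\Phi'(t)=\sum_M\mu(M)\,\mathbb E\big[l(N\mid X_t)-l(N\mid X_t\cup M)\big].$$
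Every term is non-negative. For $j\in M\cap N$ we have
$$l(N\mid X\cup M)\le l(N\mid X\cup\{j\})=l(N\mid X)-l(\{j\}\mid X),$$
so the expectation in the term for $M$ is at least $z^j(t)$. For each $M$ that meets $N$, choose $j\in M\cap N$ with the largest $Z^j$. Integrating over $t$ gives (6). $\blacksquare$

### 4.2 Levels and tests

Fix $\varepsilon\in(0,1)$ and set
$$K=\lfloor\log_2p\rfloor+1,\quad a=4p^{1/3},\quad\beta=B+1,\quad\rho=\frac{\varepsilon}{2pK},\quad\delta=\frac{\rho}{4a\beta},\quad\eta=\frac1{\lceil12/\delta\rceil}.$$
Note that $s^j\le\beta$, $\delta\le\rho/16$ and $7\beta\delta\le\rho$.

**Levels.** Let $F=F(x,y)$ be the set of mistakes of the current predictor $f$, and let $u_k=\lfloor p/2^k\rfloor$. We define random sets
$$F=A_0\supseteq A_1\supseteq\dots\supseteq A_K=\emptyset,\qquad|A_k|\le u_k.$$
Given $A_k$, the learner computes a vector $r_k$ with
$$\mathbb EA_k^j+\rho\le r_k^j\le\mathbb EA_k^j+2\rho. \tag{7}$$
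The set $A_{k+1}$ consists of the $u_{k+1}$ elements of $A_k$ with the smallest values of $r_k^j$, or of all of $A_k$ if it has fewer elements. Ties are broken by index. The sets $T_k=A_k\setminus A_{k+1}$, for $0\le k<K$, partition $F$.

The levels are treated separately, so we now drop the index $k$. Let $\xi=\max_{j\in T}u/r^j$. If $j\in T$, then at least $\lfloor u/2\rfloor+1$ elements $i\in A$ have $r^i\le r^j$. Therefore $\xi\le2\sum_{i\in A}1/r^i$, and (7) gives
$$\mathbb E\,\xi\le2p. \tag{8}$$

**Forecasts.** Let $Q=\{w\in[0,1]^p:\sum_iw^i\le u\}$, so that $A\in Q$. Each level keeps a function $q:\mathcal X\to Q$ that forecasts $A$ from $x$. Let $v$ be the random vector that equals $A(x,y)$ or $q(x)$ according to an independent fair coin. The learner computes numbers $m^{ij}$ with
$$\mathbb E[v^iA^j]\le m^{ij}\le\mathbb E[v^iA^j]+2\eta. \tag{9}$$
For $w,w'\in Q$ define
$$\kappa(w,w')=\sum_i\frac{w^iw'^i}{u\,r^i},\qquad c^j(w)=\sum_i\frac{w^im^{ij}}{u\,r^i}.$$
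Thus $\kappa$ is a normalized size of intersection, and $\mathbb E[A^j\kappa(w,v)]\le c^j(w)$.

**Definition 5.** A *test* is a triple $(i,j,\Gamma)$ with $i,j\in V$ and $\Gamma:Q\to\{0,1\}$. Its weight and its target are
$$\omega=A^i\Gamma(A)+3q^i\Gamma(q),\qquad\tau=\mathbb E\big[(A^i\Gamma(A)+q^i)\,\Gamma(q)\,A^j\big].$$
The test *holds* if $\mathbb E[\omega s^j]\ge\tau-\delta$ for every $g\in\mathcal G$.

The first term of $\omega$ selects examples on which $f$ errs. The second selects examples that look similar from $x$ alone. A test holds when no competitor does well on both kinds.

We use three families of tests, none of which involves a loss:

- **(T1)** $(i,j,\Gamma\equiv1)$ for all $i,j$.
- **(T2)** $(j,j,\Gamma_j)$ for all $j$, where $\Gamma_j(w)=\mathbf 1\{c^j(w)\le1/a\}$.
- **(T3)** $(j,j,\Gamma_{j,w})$ for all $j$ and randomly drawn $w\in Q$, where $\Gamma_{j,w}(w')=\mathbf 1\{\kappa(w,w')\le8/(a\,r^j)\}$.

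### 4.3 The algorithm and its complexity

In Algorithm 1, $\widehat{\mathbb E}$ denotes an average over fresh examples that is accurate to within $\eta$. Adding $3\rho/2$ to such estimates gives (7), and adding $\eta$ gives (9). For $\chi:\mathcal X\to[-1,1]$, the operation $\mathrm{Step}(i,\chi)$ adds $\eta\chi(x)$ to $q^i(x)$ and then takes the Euclidean projection of $q(x)$ onto $Q$.

> **Algorithm 1.** Loss-oblivious learning.
>
> 1. Set $f\equiv(+1,\dots,+1)$.
> 2. Compute $r_0,\dots,r_{K-1}$ for the current $f$. Set $q\equiv0$ at every level.
> 3. Begin a round. At each level in turn:
>    - (a) If $\widehat{\mathbb E}[q^i-A^i]>2\eta$ for some $i$, perform $\mathrm{Step}(i,-1)$ and go to 3.
>    - (b) Compute the numbers $m^{ij}$. List the tests (T1) and (T2), and the tests (T3) for $n_2$ independent draws $w$ from the law of $v$.
>    - (c) For each listed test $(i,j,\Gamma)$, call the binary learner with label $j$, weight $\omega$ and accuracy $\eta$, obtaining $h$. Put $\chi=\Gamma(q)\mathbf 1\{h\ne f^j\}$ and $\varphi=q^i\Gamma(q)$.
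>      - If $\widehat{\mathbb E}[(A^i-q^i)\chi]>2\eta$, perform $\mathrm{Step}(i,\chi)$ and go to 3.
>      - If $\widehat{\mathbb E}\big[\mathbf 1\{\varphi\ge\theta\}(F^j-\mathbf 1\{h\ne y^j\})\big]>2\eta$ for some $\theta\in\{\eta,2\eta,\dots,1\}$, replace $f^j$ by $h$ on $\{x:\varphi(x)\ge\theta\}$ and go to 2.
> 4. Return $f$.

We allow at most $n_1=(p/\eta+1)(Kp/\eta^2+1)$ rounds, and we take $n_2=\lceil\delta^{-1}\ln(2n_1Kp/\gamma)\rceil$.

**Proposition 3.** *Algorithm 1 uses $\mathrm{poly}(p,B,1/\varepsilon,\log(1/\gamma))$ calls to the binary learner. Outside these calls, it uses polynomially many examples, arithmetic operations and evaluations of the returned classifiers. With probability at least $1-\gamma$, its final state satisfies the following at every level:*

*(i) Equations (7) and (9) hold, and $\mathbb Ev^i\le r^i$ for all $i$.*

*(ii) All tests (T1) and (T2) hold.*

*(iii) For each $j$, the test $(j,j,\Gamma_{j,w})$ holds with probability at least $1-\delta$ over $w$ drawn from the law of $v$.*

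*Proof.* There are at most $n_1$ rounds, each with polynomially many estimates and calls. The functions $\chi$ and $\varphi$ depend on $x$ only. We store all versions of $f$ and of the forecasts in one straight-line program. Each update appends at most one classifier and polynomially many operations, since projection onto $Q$ can be done by sorting. This proves the complexity bound.

Choose the confidence parameters so that, with probability at least $1-\gamma/2$, all estimates are accurate and all calls satisfy (4). We work on this event.

We first show termination. An update of $f$ lowers $\mathbb E|F|\le p$ by at least $\eta$, so there are at most $p/\eta$ such updates. Between them, the sets $A$ are fixed functions of $(x,y)$. A step is taken only when $\mathbb E[(A^i-q^i)\chi]\ge\eta$. As $A\in Q$, the projection does not increase the distance to $A$. A step therefore lowers $\mathbb E\|A-q\|^2$ by at least $2\eta^2-\eta^2=\eta^2$. This quantity starts at no more than $p$. Hence one of the first $n_1$ rounds makes no update.

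Consider that round. Line (a) gives $\mathbb Eq^i\le\mathbb EA^i+3\eta\le r^i$, which proves (i).

Fix a listed test, and write $\mathrm{err}=\mathbf 1\{h\ne y^j\}$ and $\mathrm{dis}=\mathbf 1\{h\ne f^j\}$. Neither update was made, and $\varphi$ is within $\eta$ of $\eta\sum_\theta\mathbf 1\{\varphi\ge\theta\}$. Therefore
$$\mathbb E[A^i\Gamma(q)\,\mathrm{dis}]\le\mathbb E[\varphi\,\mathrm{dis}]+3\eta,\qquad\mathbb E[\varphi F^j]\le\mathbb E[\varphi\,\mathrm{err}]+4\eta.$$
We also have $A^j\le F^j\le\mathrm{err}+\mathrm{dis}$ and $\mathrm{dis}\le F^j+\mathrm{err}$. It follows that
$$\begin{aligned}\tau&\le\mathbb E[A^i\Gamma(A)\,\mathrm{err}]+\mathbb E[A^i\Gamma(q)\,\mathrm{dis}]+\mathbb E[\varphi F^j]\\&\le\mathbb E[A^i\Gamma(A)\,\mathrm{err}]+\mathbb E[\varphi\,\mathrm{err}]+2\,\mathbb E[\varphi F^j]+3\eta\\&\le\mathbb E[\omega\,\mathrm{err}]+11\eta.\end{aligned}$$
By (4) and $12\eta\le\delta$, the test holds. Thus every listed test holds, which proves (ii).

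Finally, suppose that (iii) is false for some level and label at the moment when the vectors $w$ are drawn. The probability that all $n_2$ drawn tests hold is then at most $e^{-\delta n_2}$. A union bound over rounds, levels and labels bounds the total probability of such an event by $\gamma/2$. $\blacksquare$

### 4.4 The risk bound

Fix a state that satisfies (i)–(iii), a level, a loss $l\in\mathcal L$ and a competitor $g\in\mathcal G$. Put $L=\mathcal H_l(g)$. Let $(v',s')$ be an independent copy of $(v,s)$.

Since $6\,\mathbb E[v^i\Gamma(v)s^j]\ge\mathbb E[\omega s^j]$, every test that holds gives
$$6\,\mathbb E[v^i\Gamma(v)s^j]\ge\tau-\delta. \tag{10}$$

We split the mistakes of $f$ according to whether they tend to lie in large intersections with other mistake sets. Define
$$C(w)=\{j:c^j(w)>1/a\},\qquad R=A\setminus\big(C(A)\cup C(q)\big),$$
so that $R^j=A^j\Gamma_j(A)\Gamma_j(q)$. The sets $C(A)$ and $C(q)$ can be fractionally covered by few mistake sets of $g$. The remainder $R$ is controlled by Lemma 1.

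**Lemma 2.** $\mathbb E\,l(C(A))+\mathbb E\,l(C(q))\le8aL$.

*Proof.* The test (T1) for $(i,j)$ has $\tau=2\,\mathbb E[v^iA^j]$. By (9) and (10), $\mathbb E[v^is^j]\ge(m^{ij}-\delta)/3$. For $w\in Q$ we have $\sum_iw^i/(ur^i)\le1/\rho$. Hence, for $j\in C(w)$,
$$\mathbb E[\kappa(w,v')s'^j]\ge\frac{c^j(w)-\delta/\rho}3\ge\frac1{4a}.$$
By (2), $l(C(w))\le4a\,\mathbb E[\kappa(w,v')\hat l(s')]$.

Now take $w=v$ and average. By (i), $\mathbb E\,\kappa(v,w')\le\sum_iw'^i/u\le1$ for every fixed $w'\in Q$. So $\mathbb E\,l(C(v))\le4aL$. The claim follows because $v$ is $A$ or $q$ with equal probability. $\blacksquare$

**Lemma 3.** *Let $V^*=\{j:\mathbb ER^j\ge2\rho\}$. Then $\mathbb E\,l(T\cap R\cap V^*)\le192\sqrt{p/a}\;L$.*

*Proof.* Define
$$W^j=\frac{v^jv'^j}{u\,r^j\,\kappa(v,v')},$$
with $W^j=0$ when $\kappa(v,v')=0$. Then $\sum_jW^j\le1$, and
$$W^j\ge\frac a{8u}\,v^jv'^j\,\Gamma_{j,v}(v'). \tag{11}$$

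We first bound $\mathbb E[W^js^js'^j]$ from below for $j\in V^*$. For such $j$ we have $\mathbb EA^j\ge2\rho$, and so $\mathbb EA^j\ge r^j/2$ by (7). Call $w$ *good* if $\Gamma_j(w)=1$ and the test $(j,j,\Gamma_{j,w})$ holds. For good $w$, Markov's inequality bounds the target of that test:
$$\begin{aligned}\tau&\ge\mathbb E[A^j\Gamma_{j,w}(A)\Gamma_{j,w}(q)]\\&\ge\mathbb EA^j-\frac{ar^j}8\,\mathbb E\big[A^j(\kappa(w,A)+\kappa(w,q))\big]\\&\ge\frac{r^j}2-\frac{ar^j}4\,c^j(w)\ \ge\ \frac{r^j}4.\end{aligned}$$
Since $\delta\le r^j/8$, Equation (10) gives
$$\mathbb E[v'^j\Gamma_{j,w}(v')s'^j]\ge\frac{r^j}{48}\qquad\text{for every good } w. \tag{12}$$

The test (T2) for $j$ has target at least $\mathbb ER^j$. Using (10), (iii) and $v^js^j\le\beta$, we obtain
$$\mathbb E[v^js^j\mathbf 1\{v\text{ good}\}]\ge\frac{\mathbb ER^j-\delta}6-\beta\delta\ge\frac{\mathbb ER^j}{12}, \tag{13}$$
where the last step uses $7\beta\delta\le\rho\le\mathbb ER^j/2$. Conditioning on $(v,s)$ and combining (11)–(13) gives
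$$\mathbb E[W^js^js'^j]\ge\frac{a\,r^j\,\mathbb ER^j}{4608\,u}\qquad(j\in V^*). \tag{14}$$

We next bound a weighted sum of these quantities from above. Let $M_\theta=\{j:s^j>\theta\}$ and $M'_\theta=\{j:s'^j>\theta\}$. For non-empty $M$, let
$$\mu(M)=\mathbb E\int_0^\infty\mathbf 1\{M_\theta=M\}\,d\theta.$$
By (1), $\sum_M\mu(M)l(M)=L$. Let $Z$ be the vector that Lemma 1 gives for the sets of positive weight. By (14), each $j\in V^*$ belongs to such a set, so (6) shows that $Z^j<\infty$.

As $\sum_jW^j\le1$, we have
$$\sum_{j\in V^*}Z^jW^js^js'^j\le\int_0^\infty\!\!\int_0^\infty\max_{j\in M_\theta\cap M'_{\theta'}}Z^j\;d\theta\,d\theta'.$$
The expectation of the right-hand side is $\sum_{M,N}\mu(M)\mu(N)\max_{j\in M\cap N}Z^j$, which is at most $L$ by (6). Together with (14), this shows that
$$\zeta=\sum_{j\in R\cap V^*}\frac{Z^jr^j}u\qquad\text{satisfies}\qquad\mathbb E\,\zeta\le\frac{4608\,L}a.$$

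Finally, $Z(T\cap R\cap V^*)\le\xi\zeta$. By (5), the Cauchy–Schwarz inequality and (8),
$$\mathbb E\,l(T\cap R\cap V^*)\le2\sqrt{L\;\mathbb E\xi\;\mathbb E\zeta}\le192\sqrt{p/a}\;L.\qquad\blacksquare$$

**Theorem 1.** *For every distribution, with probability at least $1-\gamma$, the output $f$ of Algorithm 1 satisfies*
$$\mathcal R_l(f)\le128\,p^{1/3}(1+\log_2p)\;\mathcal H_l(g)+\varepsilon\,l(V)$$
*for all $l\in\mathcal L$ and all $g\in\mathcal G$.*

*Proof.* The event of Proposition 3 does not depend on $l$ or $g$. At each level,
$$T\subseteq C(A)\cup C(q)\cup(T\cap R\cap V^*)\cup(R\setminus V^*).$$
The last set is non-empty with probability at most $2p\rho$. By subadditivity and Lemmas 2 and 3,
$$\mathbb E\,l(T)\le\big(8a+192\sqrt{p/a}\big)L+2p\rho\,l(V)=128\,p^{1/3}L+\frac\varepsilon K\,l(V).$$
Summing over the $K$ levels proves the claim. $\blacksquare$

**Corollary 1.** *In the linear model there is an $O(p^{1/3}\log p)$-competitive loss-oblivious learner. Its running time and sample size are polynomial in $p$, $B$, $1/\varepsilon$, $\log(1/\gamma)$ and the number of features.*

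## 5 Lower Bound

We now show that no loss-oblivious learner has a better exponent. Let $\mathcal X=\mathcal P(V)$, and regard $x$ as a set of candidate labels. Let $\mathcal G=\{g_0,g_1\}$, where $g_0$ predicts $-1$ everywhere and $g_1$ predicts $+1$ exactly on $x$. Both belong to the linear model with features $(g_0^j(x),g_1^j(x))/\sqrt2$ and $B=\sqrt2$.

For a sample size $n$, let $b$ be the least even integer with $2^b\ge8n$. Put
$$\lambda=\Big\lfloor\Big(\frac p{175\,b}\Big)^{1/3}\Big\rfloor,\qquad u=\lambda b,$$
and assume $\lambda\ge1$. The *overlap* of a list of sets is the sum of their sizes minus the size of their union. It is an increasing function of the multiplicities with which the elements occur in the list.

**Lemma 4.** *There are sets $U_1,\dots,U_{2n}\subseteq V$ of size $u$ such that any $t\le4\lambda$ of them have overlap at most $bt/2$.*

*Proof.* Take $u$ disjoint blocks of size $m=\lfloor p/u\rfloor\ge p/(2u)$. Let each $U_i$ pick one element from each block, uniformly and independently.

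Fix $t\le4\lambda$ of the sets and reveal their $tu$ picks in order. The overlap is the number of picks that repeat an earlier pick. Each pick does so with conditional probability at most $4\lambda/m$. The probability of at least $bt/2$ repeats is therefore at most
$$\binom{tu}{bt/2}\Big(\frac{4\lambda}m\Big)^{bt/2}\le\Big(\frac{8e\lambda^2}m\Big)^{bt/2}\le\Big(\frac{16e\lambda^3b}p\Big)^{bt/2}\le2^{-bt}.$$
A union bound gives a failure probability of at most $\sum_{t\ge1}(2n)^t2^{-bt}\le1/3$. $\blacksquare$

The next construction follows Balcan and Harvey [11]. We give a direct proof of the version that we need.

**Lemma 5.** *Split each $U_i$ into disjoint sets $P_i$ and $N_i$. There is $l\in\mathcal L$ with $l(V)\le u$ such that, for every $i$, we have $l(P_i)\le b$ and $l(S)\ge|S|$ for all $S\subseteq N_i$.*

*Proof.* For $S\subseteq V$ and $J\subseteq\{1,\dots,2n\}$, let
$$d(S,J)=\Big|S\cup\bigcup_{i\in J}P_i\Big|-\sum_{i\in J}(|P_i|-b),\qquad l(S)=\min\Big\{u,\ \min_{|J|\le2\lambda}d(S,J)\Big\}.$$
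By Lemma 4,
$$d(S,J)\ge d(\emptyset,J)\ge b|J|/2\qquad\text{whenever } |J|\le4\lambda. \tag{15}$$
Thus $l(\emptyset)=0$. The function $l$ is increasing, and $l(P_i)\le d(P_i,\{i\})=b$.

We check submodularity for two sets $S$ and $S'$. If either has value $u$, the inequality follows from monotonicity and $l\le u$. Otherwise, let $J$ and $J'$ attain the two minima. The function $d$ is a coverage function minus a modular function, so it is jointly submodular in its two arguments. Hence
$$l(S)+l(S')\ge d(S\cup S',J\cup J')+d(S\cap S',J\cap J').$$
The second term is at least $l(S\cap S')$. The first is at least $l(S\cup S')$: this holds by definition if $|J\cup J'|\le2\lambda$, and otherwise the term exceeds $u$ by (15).

Now let $S\subseteq N_i$ and $1\le|J|\le2\lambda$. Then $d(S,J)=|S|+b|J|-o$, where $o$ is the overlap of the list formed by $S$ and the sets $P_{i'}$ for $i'\in J$. The sets $S$ and $P_i$ are disjoint subsets of $U_i$. So $o$ is at most the overlap of the sets $U_{i'}$ for $i'\in J\cup\{i\}$, which is at most $b(|J|+1)/2\le b|J|$. Thus $d(S,J)\ge|S|$. Since $d(S,\emptyset)=|S|\le u$, we obtain $l(S)\ge|S|$. $\blacksquare$

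**Theorem 2.** *Consider any loss-oblivious learner that uses $n$ examples. It may be randomized, improper and computationally unbounded. There are a distribution and a loss $l\in\mathcal L$ with $l(V)\le1$ such that its output $f$ satisfies*
$$\mathbb E\,\mathcal R_l(f)\ge\frac18,\qquad\text{while}\qquad\min_{g\in\mathcal G}\mathcal H_l(g)\le\frac2\lambda.$$
*In particular, if the learner is $\alpha$-competitive with $\varepsilon+\gamma\le1/16$, then $\alpha\ge\lambda/32$.*

*Proof.* Assign each element of each $U_i$ to $P_i$ or $N_i$ by an independent fair coin. To generate an example, draw $i$ uniformly, set $x=U_i$, and set $y^j=+1$ exactly for $j\in P_i$. The mistakes of $g_0$ are then $P_i$, and those of $g_1$ are $N_i$.

Let $l_0$ be the loss of Lemma 5 divided by $u$. Let $l_1$ be defined in the same way with the roles of $P_i$ and $N_i$ exchanged. Then $\mathcal H_{l_0}(g_0)$ and $\mathcal H_{l_1}(g_1)$ are both at most $2b/u=2/\lambda$. For every set $F$ and every $i$,
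$$l_0(F)+l_1(F)\ge\frac{|F\cap N_i|+|F\cap P_i|}u=\frac{|F\cap U_i|}u.$$

With probability at least $1/2$, the index $i$ of a test example does not occur in the training sample. In that case the coins of $U_i$ are independent of $f(U_i)$, so $f$ makes $u/2$ mistakes in $U_i$ in expectation. Averaged over the coins, $\mathbb E[\mathcal R_{l_0}(f)+\mathcal R_{l_1}(f)]\ge1/4$. Some outcome of the coins and one of the two losses therefore give $\mathbb E\,\mathcal R_l(f)\ge1/8$.

An $\alpha$-competitive learner has $\mathbb E\,\mathcal R_l(f)\le2\alpha/\lambda+\varepsilon+\gamma$, which proves the last claim. $\blacksquare$

The loss in Theorem 2 is fixed before the sample is drawn. The lower bound therefore also applies to learners that are only required to succeed for each loss separately.

## 6 Fractionally Subadditive Losses

An increasing function $l$ with $l(\emptyset)=0$ is *fractionally subadditive* if $l(S)\le\sum_M\nu_Ml(M)$ whenever $\nu\ge0$ and $\sum_{M\ni j}\nu_M\ge1$ for all $j\in S$. Every member of $\mathcal L$ has this property, and so does every maximum of non-negative modular functions. We define $\hat l$ and $\mathcal H_l$ as before. Implication (2) remains valid, as one sees by taking
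$$\nu_M=\mathbb E\Big[\omega\int_0^\infty\mathbf 1\{M_\theta=M\}\,d\theta\Big]\qquad(M\ne\emptyset).$$

**Proposition 4.** *(i) On the event of Proposition 3, the output of Algorithm 1 satisfies*
$$\mathcal R_l(f)\le91\sqrt p\;\mathcal H_l(g)+\varepsilon\,l(V)$$
*for every fractionally subadditive $l$ and every $g\in\mathcal G$.*

*(ii) For fractionally subadditive losses, Theorem 2 holds with $\lambda=\lfloor\sqrt{p/(22b)}\rfloor$, provided that this is at least $1$.*

*Proof.* (i) Fix a level, and let $V^\circ=\{j:\mathbb EA^j\ge2\rho\}$. For $j\in V^\circ$, the test (T1) with $i=j$ has target at least $\mathbb EA^j\ge r^j/2$. By (10),
$$\mathbb Es^j\ge\mathbb E[v^js^j]\ge r^j/16.$$
Condition on $(x,y)$ and apply (2) to the set $T\cap V^\circ$ and the vector $s'$. Both the weight $16u\,\kappa(A,v')$ and the constant weight $16\xi/u$ satisfy its hypothesis. Averaging over $(x,y)$, and using (7) and (8), gives
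$$\mathbb E\,l(T)\le\min\{16u,\ 32p/u\}\,\mathcal H_l(g)+2p\rho\,l(V).$$
The sizes $u_k$ at least halve from one level to the next. The minima therefore sum to at most $64\sqrt{2p}\le91\sqrt p$.

(ii) Draw the sets $U_i$ as in Lemma 4, with $u=\lambda b$. Two of them share at least $b$ elements with probability at most
$$\binom ubm^{-b}\le(2e\lambda^2b/p)^b\le4^{-b}.$$
There are fewer than $4^b$ pairs, so we may assume that all pairwise intersections are smaller than $b$. As in [21], take $l(S)=\max_i|S\cap N_i|$. This function is fractionally subadditive and satisfies the three inequalities of Lemma 5. The proof of Theorem 2 now applies unchanged. $\blacksquare$

## 7 Discussion & Conclusion

We have determined the worst-case value of knowing a submodular loss at training time. With polynomially many examples, the optimal competitive ratio of a loss-oblivious learner lies between $\Omega((p/\log p)^{1/3})$ and $O(p^{1/3}\log p)$. The lower bound supports the premise of [1]: training with the correct loss can give a polynomial advantage that no other use of the same data recovers. This advantage does not appear in a comparison of Bayes predictors, where the ratio is at most $2$. The upper bound shows that the optimal exponent is reached efficiently, using nothing more than weighted binary classification.

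Our results concern losses that depend on the ground truth only through the set of mistakes. This covers the losses $\Delta_1,\dots,\Delta_6$ in the experiments of [1], but not the Jaccard loss. Some restriction of this kind is necessary. Suppose that a single label is a fair coin independent of $x$. The loss that counts only false positives and the loss that counts only false negatives each have a predictor of risk zero, yet the two risks of any one predictor sum to $1/2$.

A factor $\log^{4/3}p$ separates our two bounds. We have not optimized the constants or the degree of the running time, and we make no claim about the practical performance of Algorithm 1. It would be of interest to close the logarithmic gap, and to identify subclasses of submodular losses for which an efficient loss-oblivious learner attains a constant ratio.
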